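\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{claim}{Claim}

\newcommand{\Pbb}{\mathbb P}
\newcommand{\Qbb}{\mathbb Q}
\newcommand{\Ebb}{\mathbb E}
\newcommand{\1}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\bf Ties, Gaps and Stabilization of Landau's Ranking in Random Round-Robin Tournaments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Landau's method ranks the $n$ players of a round-robin tournament by the Perron eigenvector of the matrix $A$ of results. This vector is the normalized limit of the Wei--Kendall scores $A^r\1$, the first of which is the ordinary score. Suppose that the matches are independent, with outcomes in $[0,1]$ and variances bounded away from zero. We prove that, whatever the strengths of the players, the probability of a tie anywhere in Landau's ranking is smaller than every power of $1/n$. When the ratings have mean one, their smallest gap is at least of order $n^{-5/2}$ in probability.

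For equally strong players with a fixed outcome law, we find the limit law of this gap and determine when the Wei--Kendall ranking stops changing. For $r=1,2,3$, the threshold for the first $k$ places to be final from step $r$ on is $k=(n^r/\log n)^{1/4}$. With probability tending to one, the whole ranking becomes final at step $4$ or at step $5$. In the classical tournament the two limiting probabilities are about $0.6045$ and $0.3955$. The same results hold for eigenvector centrality in the corresponding dense random graphs.
\end{abstract}

\section{Introduction and Problem Statement}

Consider a round-robin tournament among the players $1,\dots,n$. Player $i$ takes $X_{ij}\in[0,1]$ points from the match with player $j$, and $X_{ij}+X_{ji}=1$. Let $A=(X_{ij})$, with zero diagonal, and put
\[
s^{(r)}=A^r\1,\qquad r\ge0 .
\]
The vector $s^{(1)}$ lists the ordinary scores. The vector $s^{(2)}$ lists the Sonneborn--Berger scores, in which each point is weighted by the score of the opponent who conceded it. If $A$ is primitive, then $s^{(r)}$, normalized to have mean one, converges to the positive vector $w$ with
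\[
Aw=\lambda w,\qquad \frac1n\sum_i w_i=1 .
\]
We call $w_i$ the \emph{Landau rating} of player $i$. If $A$ is not primitive we set $w=\1$, so that this case counts as a tie.

\medskip\noindent
Model $S$ (arbitrary strengths): the variables $X_{ij}$, $i<j$, are independent, and $\operatorname{Var}X_{ij}\ge\sigma_0^2$ for a fixed $\sigma_0>0$. Their laws may depend on $i$, $j$ and $n$.

\medskip\noindent
Model $E$ (equal strengths): in addition, all $X_{ij}$, $i\ne j$, have the law of one variable $X$, which does not depend on $n$. Its mean is $\mu$ and its variance is $\sigma^2$.

\medskip
Model $E$ contains the classical tournament, in which $X$ is uniform on $\{0,1\}$, and the countable-outcome model $M_{[0,1]}$ of \cite{Mal}. Both models have a \emph{graph version}, in which $X_{ji}=X_{ij}$ replaces $X_{ji}=1-X_{ij}$. There $s^{(r)}$ counts walks and $w$ is the eigenvector centrality. The graph version of Model $E$ contains $G(n,p)$ with $p\in(0,1)$ fixed. All our statements cover both versions. We put $\kappa=-1$ for tournaments, where $\mu=1/2$ in Model $E$, and $\kappa=1$ for graphs.

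The eigenvector method was proposed for chess by Landau \cite{Lan}, and the iteration $s^{(r)}$ is due to Wei \cite{Wei} and Kendall \cite{Ken}; see \cite{Moon} for an account. Work on ties in random tournaments has concentrated on the first step of this iteration. Malinovsky and Moon \cite{MM} proved that the largest ordinary score in the classical tournament is unique with probability tending to one, and Amir and Malinovsky \cite{AM} proved this in Model $M_{[0,1]}$. Malinovsky \cite{Mal} then showed that the $k$ largest scores are distinct if $k=o((n/\log n)^{1/4})$.

Ordinary scores cannot rank the whole field in the classical tournament, since most of the $n$ scores are integers in a window of length $O(\sqrt n)$. Zermelo's maximum likelihood ratings \cite{Zer} do not help, because in a round robin they order the players as the scores do. We therefore ask whether Landau's method ranks everybody, and how many Wei--Kendall steps it takes to reach its verdict.

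To state the second question, call $u$ a \emph{top-$k$ player} if $w_u$ is at least the $k$th largest rating. Let $\tau_k$ be the least $r\ge1$ such that
\begin{equation}\label{eq:tau}
\bigl(s^{(R)}_v-s^{(R)}_u\bigr)(w_v-w_u)>0
\end{equation}
for every $R\ge r$, every top-$k$ player $u$ and every $v\ne u$. Put $\tau_k=\infty$ if there is no such $r$. Thus, from step $\tau_k$ on, the first $k$ places are free of ties and never change. We answer the first question in Model $S$ and the second in Model $E$. The scale found in \cite{Mal} turns out to be the first of four, one for each of the first four steps.

For random graphs, the distinctness of the largest degrees was studied by Bollob\'as \cite{Bol} and used for canonical labelling by Babai, Erd\H os and Selkow \cite{BES}. The closest work to ours that we know is that of Verbitsky and Zhukovskii \cite{VZ}. They show that the triples $(s^{(1)}_u,s^{(2)}_u,s^{(3)}_u)$ are distinct in $G(n,1/2)$ with probability $1-O(n^{-1/2})$, and that the first two coordinates do not suffice. Related nondegeneracy results are the nonsingularity of the walk matrix \cite{OT} and the absence of zero entries in eigenvectors \cite{NTV}. These statements do not concern differences between entries of the Perron vector, or the order induced by the iterates. Entrywise perturbation bounds such as those of \cite{AFWZ} describe an eigenvector on a much coarser scale than its smallest gaps.

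Our main tool is a bound on the characteristic function of the ratings that holds up to every polynomial frequency. We expand $w$ in sums over walks, and at each frequency we isolate the paths of one suitable length. The combination of Cauchy--Schwarz decoupling with a Taylor expansion comes from the local limit theorems for subgraph counts of Berkowitz \cite{Ber}, Sah and Sawhney \cite{SS}, and Sah, Sawhney and Zhu \cite{SSZ}. We also use the known link between paths and Chebyshev polynomials (see \cite{Sod}) and the classical approach to local limit theorems through test functions with compactly supported Fourier transform \cite[Chapter 10]{Bre}.

\section{Main Results}

Write $\Delta_n=\min_{u\ne v}|w_u-w_v|$ for the smallest gap.

\begin{thm}\label{thm:ties}
In Model $S$ there is a constant $C=C(\sigma_0)$ such that, for every $L>0$ and all $n\ge n_0(\sigma_0,L)$,
\[
\Pbb\bigl(|w_u-w_v|\le\delta\bigr)\le C\sqrt n\,\delta
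\qquad\text{for all } u\ne v \text{ and } \delta\ge n^{-L}.
\]
\end{thm}

\begin{cor}\label{cor:all}
Assume Model $S$, fix $L,y>0$, and let $n$ be large. With probability at least $1-n^{-L}$, all $n$ ratings are distinct and $\tau_n\le C(\sigma_0,L)\log n$. Also $\Pbb(\Delta_n\le yn^{-5/2})\le C(\sigma_0)\,y$.
\end{cor}

For example, take any tournament or graph and flip each pair independently with a fixed probability in $(0,1)$. Sorting the entries of the Perron vector then labels the result canonically with high probability.

\begin{thm}\label{thm:top}
Assume Model $E$, and let $1\le k=k(n)\le n$. For $r\in\{1,2,3\}$ put $k_r=(n^r/\log n)^{1/4}$. Then
\[
\lim_{n\to\infty}\Pbb(\tau_k\le r)=
\begin{cases}
1&\text{if } k/k_r\to0,\\
0&\text{if } k/k_r\to\infty .
\end{cases}
\]
Moreover, $\Pbb(\tau_k\le4)\to1$ if $k=o(n)$. In particular, for fixed $a\in(0,1)$ and $k=\lfloor n^a\rfloor$, we have $\tau_k=\lfloor4a\rfloor+1$ with probability tending to one.
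\end{thm}

If $\tau_k=1$, then the $k$ largest ordinary scores are distinct. So the case $r=1$ contains the result of \cite{Mal} quoted above.

At $k=n$ the fourth step is critical. Define
\[
\beta=\frac{\sigma^2}{\mu},\qquad
\Lambda=\{t\in\mathbb R:|\Ebb e^{2\pi itX}|=1\},\qquad
\vartheta=\sum_{t\in\Lambda}e^{-4\pi^2\beta^2t^2}.
\]
If $X$ has a lattice law with maximal span $h$, then $\Lambda=h^{-1}\mathbb Z$. Otherwise $\Lambda=\{0\}$ and $\vartheta=1$.

\begin{thm}\label{thm:all}
In Model $E$, $\Pbb(\tau_n\in\{4,5\})\to1$ and
\begin{equation}\label{eq:four}
\lim_{n\to\infty}\Pbb(\tau_n=4)=\exp\Bigl(-\frac{\sqrt{10}}{2\pi}\Bigl(\frac\sigma\mu\Bigr)^4\vartheta\Bigr).
\end{equation}
Furthermore, for every $y>0$,
\begin{equation}\label{eq:gap}
\lim_{n\to\infty}\Pbb\bigl(n^{5/2}\Delta_n>y\bigr)=\exp\Bigl(-\frac{\mu\vartheta}{2\sqrt\pi\,\sigma}\,y\Bigr).
\end{equation}
\end{thm}

For the classical tournament and for $G(n,1/2)$ we have $\sigma=\mu$ and $\vartheta=\sum_{m\in\mathbb Z}e^{-\pi^2m^2}$, so the limit in \eqref{eq:four} is $0.6045\ldots$. By \eqref{eq:gap}, the factor $\sqrt n$ in Theorem \ref{thm:ties} cannot be improved.

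\medskip
The proofs rest on five lemmas, which are proved in the Appendix. We first fix the notation.

Put $e(z)=e^{2\pi iz}$, $\ip fg=n^{-1}\sum_uf_ug_u$ and $\|f\|=\ip ff^{1/2}$. For matrices, $\|\cdot\|$ is the operator norm. The letters $c,C$ denote positive constants, and $\eta\in(0,1/100]$ is fixed but as small as we wish. A quantity is \emph{negligible} if it is $O(n^{-L})$ for every $L$. An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has negligible probability. We write $Y\prec a$, or $Y=O_\prec(a)$, if $\Ebb|Y|^p\le C_pa^p$ for all $p\ge1$. This implies $|Y|\le n^\eta a$ w.o.p.

For a variable $X\in[0,1]$ with variance bounded away from zero, and an independent copy $X'$, let
\[
\Psi(t)=1-|\Ebb e(tX)|^2=2\,\Ebb\sin^2\bigl(\pi t(X-X')\bigr).
\]
We write $\Psi_{ua}$ when $X=X_{ua}$. The second formula shows that
\begin{equation}\label{eq:psi}
\sqrt{\Psi(t\pm t')}\le\sqrt{\Psi(t)}+\sqrt{\Psi(t')},\qquad \Psi(t)\asymp t^2\quad(|t|\le1/2).
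\end{equation}
Hence, for every interval $J$ of bounded length,
\begin{equation}\label{eq:level}
\bigl|\{t\in J:\Psi(t)\le b\}\bigr|\le C\sqrt b,\qquad \int_Je^{-cn\Psi(t)}\,dt\le Cn^{-1/2}.
\end{equation}

Let $M=\Ebb A$ and $B=A-M$. Let $\lambda_0$ be the Perron root of $M$, with right and left eigenvectors $w^0$ and $\psi$, normalized by $\ip\1{w^0}=\ip\psi{w^0}=1$. Put
\[
\hat w=w/\ip\psi w,\qquad Z_{uv}=\lambda_0(\hat w_v-\hat w_u).
\]
In Model $E$ we have $\lambda_0=\mu(n-1)$, $w^0=\psi=\1$ and $\hat w=w$.

For a walk $\gamma=(a_0,\dots,a_l)$ let $B_\gamma=B_{a_0a_1}\cdots B_{a_{l-1}a_l}$. A \emph{walk sum of type $(j,m)$ rooted at $u$} is an expression
\[
n^{-m}\sum c(\gamma_0,\dots,\gamma_m)\,B_{\gamma_0}\cdots B_{\gamma_m}
\]
with bounded deterministic coefficients. Here $\gamma_0$ runs over the walks from $u$ of a given length, possibly zero. The \emph{free walks} $\gamma_1,\dots,\gamma_m$ start anywhere and have given positive lengths. The lengths add up to $j$.

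\begin{lem}\label{lem:exp}
In Model $S$ we have $\lambda_0\asymp n$ and $w^0_u\asymp\psi_u\asymp1$. Every walk sum of type $(j,m)$ is $O_\prec(n^{j/2})$. There are random vectors $T_j$ such that, for every fixed $d$, w.o.p.
\[
\Bigl\|\hat w-\sum_{j=0}^d\lambda_0^{-j}T_j\Bigr\|_\infty=O(n^{-d/2}).
\]
Each $T_j(u)$ is the sum of $(B^jw^0)_u$ and of $O_j(1)$ walk sums rooted at $u$, of types $(j,m)$ with $m\ge1$.
\end{lem}

\begin{lem}\label{lem:high}
Assume Model $S$. Fix $L$, and let $U$ be a set of boundedly many players. Let $\Qbb$ be a law under which the matches are independent, with variances bounded away from zero, and such that $\Ebb(d\Qbb/d\Pbb)^2\le n^{O(1)}$. Let
\[
F=\lambda_0\sum_{u\in U}t_u\hat w_u+F_0 .
\]
Here $F_0$ is a linear combination of boundedly many walk sums of bounded types rooted in $U$, in which a sum of type $(i,m)$ has a coefficient $O(n^{-i/2}\log n)$. Then $\Ebb_\Qbb e(F)$ is negligible, uniformly, in each of the following cases:
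\begin{itemize}
\item[(i)] $n^\eta\le\max_u|t_u|\le n^L$;
\item[(ii)] $\max_u|t_u|\le n^\eta$, and for some $u\in U$ at least $n/2$ players $a\notin U$ satisfy $\Psi_{ua}(t_uw^0_a)\ge n^{-1+5\eta}$, where $\Psi_{ua}$ is computed under $\Qbb$.
\end{itemize}
\end{lem}

\begin{lem}\label{lem:int}
In Model $S$, for every fixed $L$, all large $n$ and all $u\ne v$,
\[
\int_{|t|\le n^L}|\Ebb e(tZ_{uv})|\,dt\le C(\sigma_0)\,n^{-1/2}.
\]
\end{lem}

The last two lemmas concern Model $E$. Put $g_0=\1$ and
\[
g_i(u)=(\sigma\sqrt n)^{-i}\sum_\gamma B_\gamma ,
\]
where $\gamma$ runs over the self-avoiding paths of length $i$ from $u$. In particular $g_1$ is the standardized ordinary score. Let
\[
\mathcal E_r=\lambda_0\bigl(w-s^{(r)}/\ip\1{s^{(r)}}\bigr)
\]
be the scaled error after $r$ steps.

\begin{lem}\label{lem:paths}
In Model $E$, for fixed $i,j\ge0$,
\begin{equation}\label{eq:gram}
g_i(u)\prec1,\qquad \ip{g_i}{g_j}=\1\{i=j\}+O_\prec(n^{-1/2}).
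\end{equation}
W.o.p., uniformly over all players,
\begin{align}
Z_{uv}&=\sigma\sqrt n\,\bigl(g_1(v)-g_1(u)\bigr)+\beta\bigl(g_2(v)-g_2(u)\bigr)+O(n^{-1/2+\eta}),\label{eq:Z}\\
\mathcal E_r(u)&=\mu(\sigma/\mu)^{r+1}n^{(1-r)/2}\bigl(\Gamma_r(u)+O(n^{-1/2+\eta})\bigr),\qquad1\le r\le4,\label{eq:err}
\end{align}
and $\sup_{r\ge5}\|\mathcal E_r\|_\infty=O(n^{-2+\eta})$. Here
\[
\Gamma_1=g_2,\quad \Gamma_2=g_3+\kappa g_1,\quad \Gamma_3=g_4+2\kappa g_2,\quad \Gamma_4=g_5+3\kappa g_3+2g_1 .
\]
\end{lem}

Attach to each pair of players the mark $G_{uv}=(g_i(v)-g_i(u))_{i=2}^5$. Let $\nu$ be the law of a vector $G=(G_2,\dots,G_5)$ with independent coordinates, of which $G_3,G_4,G_5$ are $N(0,2)$. If $\Lambda=\{0\}$, then $G_2$ is also $N(0,2)$. If $\Lambda=h^{-1}\mathbb Z$, then $G_2$ takes the values $y\in(h/\beta)\mathbb Z$ with probabilities proportional to $e^{-y^2/4}$.

Let $\Phi$ and $\varphi$ be the standard normal distribution function and density. For real $k\in(0,n]$ define $x\in[-\infty,\infty)$ by $n(1-\Phi(x))=k$, and put
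\[
\mathcal H_k=\{u:g_1(u)>x\},\qquad
\rho_k=\frac{\vartheta\,n^{3/2}}{2\sigma}\int_x^\infty\varphi^2 .
\]
Then $\rho_n=\vartheta n^{3/2}/(4\sqrt\pi\sigma)$, and $\rho_k\asymp k^2\sqrt{\log(n/k)}/\sqrt n$ if $k=o(n)$.

\begin{lem}\label{lem:pairs}
Assume Model $E$. Let $k=n$, or let $k\to\infty$ with $k=o(n)$.
\begin{itemize}
\item[(a)] If $\rho_k\to\infty$, then the point process $\{(\rho_kZ_{uv},G_{uv}):u<v,\ u\in\mathcal H_k\}$ converges in distribution to the Poisson process on $\mathbb R\times\mathbb R^4$ with intensity $dz\times\nu$.
\item[(b)] Let $n^{-2}\le\delta=O(1)$ and $K\ge0$. The expected number of pairs $u\ne v$ with $u\in\mathcal H_k$, $|G_{uv}|\ge K$ and $|Z_{uv}|\le\delta(1+|G_{uv}|)$ is at most $C\bigl((1+K)^{-1}+o(1)\bigr)\rho_k\delta$.
\end{itemize}
\end{lem}

\begin{proof}[Proof of Theorem \ref{thm:ties}]
By Lemma \ref{lem:exp}, $\ip\psi w\asymp1$, so $|w_u-w_v|\le\delta$ implies $|Z_{uv}|\le Cn\delta$. Esseen's inequality \cite[Chapter III]{Pet} states that
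\[
\Pbb(|Z|\le b)\le Cb\int_{|t|\le1/b}|\Ebb e(tZ)|\,dt
\]
for every random variable $Z$ and every $b>0$. Now apply Lemma \ref{lem:int}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:all}]
A union bound gives the last assertion, and also $\Delta_n>n^{-L-3}$ with probability $1-O(n^{-L-1/2})$. W.o.p.\ we have $w_u\asymp1$, by Lemma \ref{lem:exp}, and $(A^2)_{uv}\ge cn$ for $u\ne v$, by Hoeffding's inequality. The square of the stochastic matrix $(A_{uv}w_v/(\lambda w_u))$ then has off-diagonal entries at least $c/n$. It therefore contracts the oscillation of a vector by a factor $1-c$. Applied to the vector $(1/w_u)$, this shows that the numbers $s^{(r)}_u/(\lambda^rw_u)$ are of order one and differ from each other by $O((1-c)^r)$. Hence \eqref{eq:tau} holds for all pairs once $R\ge C\log n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:top}]
Since $\tau_k$ is nondecreasing in $k$, we may assume that $k\to\infty$ and $k=o(n)$. For $r\le3$ we may also assume that $k=k_rn^{o(1)}$. The two cases of the theorem then read $\rho_kn^{(1-r)/2}\to0$ and $\rho_kn^{(1-r)/2}\to\infty$. For $r=4$ the first of these always holds.

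For fixed $b>0$ we have $|\mathcal H_{bk}|/k\to b$ in probability. Indeed, Cram\'er's theorem \cite[Section XVI.7]{Fel} gives the normal tail asymptotics for a standardized sum of bounded i.i.d.\ variables at levels $o(n^{1/6})$. A bounded shift of the sum does not affect these asymptotics, and two scores are independent given their common match. So Chebyshev's inequality applies. The levels $x$ for two different values of $b$ differ by at least $c/\sqrt{\log n}$. By \eqref{eq:Z}, $w$ and $g_1$ order any two players in the same way when their values of $g_1$ differ by this much. Using $b=3/4$ and $b=3/2$, we obtain that with probability tending to one
\begin{equation}\label{eq:sand}
\mathcal H_{k/2}\subseteq\{\text{top-$k$ players}\}\subseteq\mathcal H_{2k}.
\end{equation}

Condition \eqref{eq:tau} is equivalent to
\begin{equation}\label{eq:conc}
Z_{uv}\bigl(Z_{uv}-\mathcal E_R(v)+\mathcal E_R(u)\bigr)>0 .
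\end{equation}
A pair that violates it has $|Z_{uv}|\le|\mathcal E_R(v)-\mathcal E_R(u)|=O(n^\eta)$. For pairs with $Z_{uv}=O(n^\eta)$, \eqref{eq:Z} gives $g_1(v)-g_1(u)=o(1)$. For these pairs
\begin{equation}\label{eq:forms}
\Gamma_r(v)-\Gamma_r(u)=\ell_r(G_{uv})+o(1),
\end{equation}
where $\ell_1,\dots,\ell_4$ are the linear forms $G_2$, $G_3$, $G_4+2\kappa G_2$ and $G_5+3\kappa G_3$.

Suppose that $\rho_kn^{(1-r)/2}\to0$. By Lemma \ref{lem:paths} and \eqref{eq:forms}, a pair that violates \eqref{eq:conc} for some $R\ge r$ satisfies $|Z_{uv}|\le Cn^{(1-r)/2}(1+|G_{uv}|)$. By Lemma \ref{lem:pairs}(b), the expected number of such pairs with $u\in\mathcal H_{2k}$ tends to zero. Together with \eqref{eq:sand}, this gives $\Pbb(\tau_k\le r)\to1$.

Suppose that $\rho_kn^{(1-r)/2}\to\infty$, and apply Lemma \ref{lem:pairs}(a) to $\mathcal H_{k/2}$. Fix $K$. By \eqref{eq:err} and \eqref{eq:forms}, for large $n$ every point in the open set
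\[
\{(z,G):0<z<K,\ |G|<K,\ \ell_r(G)>1\}
\]
violates \eqref{eq:conc} with $R=r$. Since $\nu(\ell_r>1)>0$, the measure of this set tends to infinity with $K$. Hence $\Pbb(\tau_k\le r)\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:all}]
Apply Lemma \ref{lem:pairs} with $k=n$, and write $z=\rho_nZ_{uv}$. By part (b), the probability of a point with $|G|\ge K$ in a region $|z|\le C(1+|G|)$ is $O(1/K)+o(1)$. So the Poisson limit in part (a) extends to the counts in all continuity sets contained in such a region. In particular, the number of pairs with $|z|\le b$ is asymptotically Poisson with mean $2b$. Since $\rho_n\lambda_0\sim\mu\vartheta n^{5/2}/(4\sqrt\pi\sigma)$, this proves \eqref{eq:gap}.

W.o.p.\ $\rho_n\sup_{r\ge5}\|\mathcal E_r\|_\infty=o(1)$, while the smallest $|z|$ is bounded away from zero in probability. Hence $\Pbb(\tau_n\le5)\to1$. Theorem \ref{thm:top} gives $\Pbb(\tau_n\le3)\to0$.

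It remains to consider $R=4$. By \eqref{eq:err} and \eqref{eq:forms}, a pair violates \eqref{eq:conc} if and only if
\[
z\bigl(z-a\,\ell_4(G_{uv})+o(1)\bigr)\le0,\qquad a=\frac{\vartheta}{4\sqrt\pi}\Bigl(\frac\sigma\mu\Bigr)^4 ,
\]
where the $o(1)$ is uniform over the pairs that can violate it. Under $\nu$, the form $\ell_4$ is $N(0,20)$. The region $z(z-a\ell_4)\le0$ has a boundary of measure zero, and its measure is
\[
a\int|\ell_4|\,d\nu=a\sqrt{40/\pi}=\frac{\sqrt{10}}{2\pi}\Bigl(\frac\sigma\mu\Bigr)^4\vartheta .
\]
This proves \eqref{eq:four}.
\end{proof}

\appendix
\section{Proofs}

We use two elementary facts. First, a matrix of order $N$ with bounded centered entries, independent up to symmetry or skew-symmetry, has norm at most $C\sqrt N$ with probability at least $1-e^{-N}$. This follows from Hoeffding's inequality and a net on the sphere.

The second fact is a counting bound. Fix a set $U$ of boundedly many players.
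\begin{itemize}
\item[$(*)$] Consider a sum over the choices of $q$ distinct players outside $U$. Suppose that each term is a bounded deterministic multiple of a product of bounded centered functions of distinct matches. Suppose that these matches are played among $U$ and the chosen players, and involve every chosen player. Then the sum is $O_\prec(n^{q/2})$.
\end{itemize}
Indeed, in a nonzero term of the $2p$th moment, every chosen player occurs in at least two of the $2p$ factors. There are $O(n^{pq})$ such terms.

\subsection{Proof of Lemma \ref{lem:exp}}

Since $\Ebb X_{uv}\ge\operatorname{Var}X_{uv}$, the off-diagonal entries of $M$ lie in $[\sigma_0^2,1]$. Thus $\lambda_0\asymp n$, and the eigenvalue equations give $w^0_u\asymp\psi_u\asymp1$.

Expand the $2p$th moment of a walk sum of type $(j,m)$. In a nonzero term every match that occurs does so at least twice. So the union of the walks has at most $pj$ edges. It has at most $2pm$ components that miss the root. There are $O(1)$ patterns of coincidences among the vertices. Given the pattern, we choose one vertex in each such component, and then one vertex for each edge of a spanning forest. This gives $O(n^{2pm+pj})$ terms, and hence the bound $O_\prec(n^{j/2})$.

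Let $M_\infty=w^0\psi^{\mathsf T}/n$. The stochastic matrix $(M_{uv}w^0_v/(\lambda_0w^0_u))$ has off-diagonal entries of order $1/n$. So the rows of its powers converge geometrically in total variation, uniformly in $n$. One more multiplication by this matrix shows that the entries of $(M/\lambda_0)^l-M_\infty$ are $O((1-c)^l/n)$ for $l\ge1$. Define $\mathcal K$ by
\[
I+\mathcal K=\sum_{l\ge0}\bigl((M/\lambda_0)^l-M_\infty\bigr).
\]
Then $|\mathcal K_{uv}|\le C/n$, $\psi^{\mathsf T}(I+\mathcal K)=0$ and $(I-M/\lambda_0)(I+\mathcal K)=I-M_\infty$. Put $T_0=w^0$ and
\begin{equation}\label{eq:rec}
T_j=(I+\mathcal K)\Bigl(BT_{j-1}-\sum_{i=1}^{j-1}\ip\psi{BT_{i-1}}\,T_{j-i}\Bigr).
\end{equation}
Multiplication by $B$ lengthens the rooted walk by one step. Applying $\mathcal K$ or $\ip\psi\cdot$ turns a rooted walk of positive length into a free walk and supplies a factor $1/n$. If the rooted walk has length zero, $\mathcal K$ only averages the coefficients. By induction, $T_j$ has the stated form.

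W.o.p.\ $\|B\|\le C\sqrt n$. Comparing \eqref{eq:rec} with the recursion for the Catalan numbers, we then get $\|T_j\|\le(C\sqrt n)^j$ for all $j\ge1$. So $f=\sum_j\lambda_0^{-j}T_j$ converges. Since $\|\cdot\|_\infty\le\sqrt n\|\cdot\|$, its tail after $j=d$ has entries $O(n^{-d/2})$. With $\theta=\ip\psi{Bf}$, summing \eqref{eq:rec} gives
\[
f-w^0=\lambda_0^{-1}(I+\mathcal K)\bigl(Bf-\theta(f-w^0)\bigr).
\]
Thus $\ip\psi f=1$, and applying $\lambda_0I-M$ gives $Af=(\lambda_0+\theta)f$. As $T_1(u)\prec\sqrt n$, w.o.p.\ $\|f-w^0\|_\infty=o(1)$, so $f$ is positive. Also, w.o.p.\ all off-diagonal entries of $A^2$ are positive, so $A$ is primitive. Therefore $f=\hat w$. \qed

\subsection{Proof of Lemma \ref{lem:high}}

By the Cauchy--Schwarz inequality, events of negligible $\Pbb$-probability have negligible $\Qbb$-probability. To obtain a bound $O(n^{-L'})$ for a given $L'$, we may therefore replace $\hat w$ in $F$ by $\sum_{i\le d}\lambda_0^{-i}T_i$, where $d$ is a large constant.

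\medskip\noindent\emph{Choice of layers.}
We choose a player $u\in U$, an integer $j$, and disjoint sets $V_1,\dots,V_j$ outside $U$, each of size $N$. Write $t=\max_v|t_v|$ and $\alpha=t\lambda_0^{1-j}$.

In case (i), take $u$ with $|t_u|=t$, and let $j\ge2$ be minimal with $t\le n^{j-5/4}$. Then $j$ is bounded, $\alpha=O(n^{-1/4})$ and $\alpha n^{j/2}\ge cn^\eta$. Put $\epsilon=\eta/(2j)$ and $N=\lceil(n^\epsilon/\alpha)^{2/j}\rceil$. Then
\begin{equation}\label{eq:N}
\alpha N^{j/2}\asymp n^\epsilon,\qquad N\ge cn^{1/(2j)},\qquad (N/n)^{j/2}=O(n^{-\eta/2}).
\end{equation}
The sets $V_l$ are arbitrary.

In case (ii), take $j=1$ and $N=\lceil n^{1-4\eta}\rceil$. Let $u$ and all players of $V_1$ be as in the hypothesis.

\medskip\noindent\emph{Decoupling.}
Put $V_0=\{u\}$, and let the $l$th \emph{layer} be the set of matches between $V_{l-1}$ and $V_l$. Let $A'=(X'_{ab})$ be an independent copy of $A$ under $\Qbb$. For $\omega\in\{0,1\}^j$, form $A^\omega$ from $A$ by using the results of $A'$ in the layers with $\omega_l=1$. Condition on the matches outside the layers and apply the Cauchy--Schwarz inequality once for each layer. This gives
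\begin{equation}\label{eq:dec}
|\Ebb_\Qbb e(F)|^{2^j}\le\Ebb_\Qbb e(\partial F),\qquad
\partial F=\sum_\omega(-1)^{|\omega|}F(A^\omega).
\end{equation}

For a walk sum $W$ of type $(i,m)$, let $W^*$ consist of those terms that use a match from every layer. Then $\partial W=\partial W^*$, and $W^*=0$ if $i<j$.

\begin{claim}\label{cl:layers}
Under $\Pbb$ we have $W^*\prec N^{j/2}n^{(i-j)/2}$. If $i=j$, then $W^*\prec N^{j/2}n^{-m/2}$.
\end{claim}

\begin{proof}
Repeat the count in the proof of Lemma \ref{lem:exp}, recording in the pattern which edges lie in the layers. An edge of the spanning forest that lies in a layer leaves only $O(N)$ choices for the new vertex. There are at most $pi$ distinct edges, of which at most $p(i-j)$ lie outside the layers. So there are $O(n^{2pm}n^{p(i-j)}N^{pj})$ nonzero terms.

If $i=j$, the matches in each term of $W^*$ are distinct. A component that misses the root must then contain free walks from at least two of the $2p$ factors. There are at most $pm$ such components, which saves a factor $n^{pm}$.
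\end{proof}

A walk of length $j$ from a player of $U$ that uses all the layers must start at $u$ and visit $V_1,\dots,V_j$ in turn. Put $D_{ab}=X_{ab}-X'_{ab}$. Then $\partial F=Y+H$, where
\[
Y=t_u\lambda_0^{1-j}\sum_{a_1\in V_1,\dots,a_j\in V_j}D_{ua_1}D_{a_1a_2}\cdots D_{a_{j-1}a_j}\,w^0_{a_j}
\]
and $H=\partial H^*$. Here $H^*$ collects all the other restricted sums. By Claim \ref{cl:layers}, in both cases (i) and (ii),
\[
H^*\prec\alpha N^{j/2}n^{-1/2}+(N/n)^{j/2}\log n=O(n^{-\eta/3})
\]
under $\Pbb$. Each $A^\omega$ has law $\Qbb$. Hence $\Ebb_\Qbb|H|^q\le C_qn^{C-\eta q/3}$, with $C$ independent of $q$.

\begin{claim}\label{cl:main}
Given the values of $X_{ab}$ and $X'_{ab}$ on any bounded set of matches, the conditional expectation of $e(Y)$ is $O(\exp(-n^c))$.
\end{claim}

\begin{proof}
In case (ii), its modulus is at most $(1-n^{-1+5\eta})^{N-O(1)}$, which suffices.

In case (i), define vectors $y^l$ on $V_l$ by
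\[
y^j_b=t_u\lambda_0^{1-j}w^0_b,\qquad y^{l-1}_a=\sum_{b\in V_l}D_{ab}\,y^l_b .
\]
Then $Y=\sum_{a\in V_1}D_{ua}y^1_a$. Write $|\cdot|$ for the Euclidean norm. With probability $1-O(e^{-N})$, all the blocks of $D$ have norm $O(\sqrt N)$. In that case $|y^1|\le C\alpha N^{j/2}$, so by \eqref{eq:N} only $O(n^{2\epsilon})=o(N)$ entries of $y^1$ exceed $1/2$ in modulus.

For $l\ge2$, the entries of $y^{l-1}$ are independent given $y^l$. If the row of $a$ contains no fixed match, the Paley--Zygmund inequality gives $|y^{l-1}_a|\ge c|y^l|$ with probability at least $c$. Apply Chernoff's bound for $l=j,\dots,2$. With probability $1-O(e^{-cN})$, at least $cN$ players $a\in V_1$ then satisfy
\[
c\alpha N^{(j-1)/2}\le|y^1_a|\le1/2 .
\]
Averaging over the first layer and using \eqref{eq:psi}, we get the bound $\exp(-c\alpha^2N^j)\le\exp(-cn^{2\epsilon})$.
\end{proof}

Finally, expand $e(H)=\sum_{l<q}(2\pi iH)^l/l!+O_q(|H|^q)$. The polynomial part is a sum of $n^{O_q(1)}$ terms of size $n^{O_q(1)}$, each depending on $O_q(1)$ matches. By Claim \ref{cl:main}, its contribution to $\Ebb_\Qbb e(Y+H)$ is negligible. The remainder contributes $O(n^{C-\eta q/3})$. Since $q$ is arbitrary, the lemma follows from \eqref{eq:dec}. \qed

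\subsection{Proof of Lemma \ref{lem:int}}

Let $U=\{u,v\}$ and $\eta=1/100$. Let $\mathcal M$ be the set of $t$ with $|t|\le n^\eta$ for which at least $n/3$ players $a\notin U$ have $\Psi_{va}(tw^0_a)<n^{-1+5\eta}$. By Lemma \ref{lem:high}, the integral outside $\mathcal M$ is negligible. By \eqref{eq:level} and Markov's inequality, $|\mathcal M|=O(n^{-1/2+4\eta})$.

Put $\tilde w_a=w^0_a+\lambda_0^{-1}\sum_{b\notin U}B_{ab}w^0_b$ for $a\notin U$. We claim that w.o.p.
\begin{equation}\label{eq:lin}
Z_{uv}=\sum_{a\notin U}B_{va}\tilde w_a+Z'+O(n^{-1/2+\eta}),
\end{equation}
where $Z'$ does not depend on the matches $\{v,a\}$, $a\notin U$. By Lemma \ref{lem:exp}, we need only examine $T_1$ and $\lambda_0^{-1}T_2$. In a walk sum of type $(1,1)$, these matches contribute $O_\prec(n^{-1/2})$. In $T_2$, the terms with a repeated match add up to a constant plus $O_\prec(\sqrt n)$, by $(*)$. The terms with two distinct matches and $m\ge1$ free walks involve at most $2+m$ players outside $U$, so they add up to $O_\prec(n^{1-m/2})$. The paths that meet $U$ again add up to $O_\prec(\sqrt n)$. The remaining paths from $v$ appear in \eqref{eq:lin}, and those from $u$ belong to $Z'$. This proves the claim.

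Let $S(t)=\sum_{a\notin U}\Psi_{va}(t\tilde w_a)$. Averaging over the matches $\{v,a\}$ in \eqref{eq:lin}, we get, for $|t|\le n^\eta$,
\[
|\Ebb e(tZ_{uv})|\le\Ebb e^{-S(t)/2}+O(n^{-1/2+2\eta}).
\]

For each such $t$ we have $S(t)\ge ct^2$ w.o.p. To see this, split the players outside $U$ into two halves, and condition on the matches within the first half. The variables $\tilde w_a$, with $a$ in the first half, become independent. Two conditionally independent copies of $\tilde w_a$ differ by an amount between $cn^{-1/2}$ and $Cn^{-1/2}$ with probability at least $c$. By \eqref{eq:psi}, $\Psi_{va}(t\tilde w_a)\ge ct^2/n$ with conditional probability at least $c$. Chernoff's bound now gives the assertion.

W.o.p.\ all $\tilde w_a$ are of order one. In that case Jensen's inequality and \eqref{eq:level} give, for every unit interval $J$,
\[
\int_Je^{-S(t)/4}\,dt\le\frac1{n-2}\sum_{a\notin U}\int_Je^{-(n-2)\Psi_{va}(t\tilde w_a)/4}\,dt\le Cn^{-1/2}.
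\]
Use $e^{-S(t)/2}\le e^{-ct^2}e^{-S(t)/4}$ and sum over unit intervals. The integral over $\mathcal M$ is at most $Cn^{-1/2}+O(n^{-1+6\eta})$. \qed

\subsection{Proof of Lemma \ref{lem:paths}}

By $(*)$ we have $g_i(u)\prec1$, and $\ip\1{g_i}\prec n^{-1/2}$ for $i\ge1$. Let $\hat B=B/(\sigma\sqrt n)$. Define polynomials by $q_{-1}=0$, $q_0=1$ and
\begin{equation}\label{eq:cheb}
zq_j(z)=q_{j+1}(z)+\kappa q_{j-1}(z).
\end{equation}
We first show that, entry by entry,
\begin{equation}\label{eq:qg}
q_j(\hat B)\1=g_j+O_\prec(n^{-1/2}).
\end{equation}

Group the walks in $(B^i\1)_u$ by their shape. In each term, write the product of the factors belonging to one match as its mean plus a centered part, and expand. A match that is used once must be centered. Consider one resulting sum, and suppose that its shape has $v_1$ vertices other than $u$ that lie on centered matches and $v_2$ that do not. By $(*)$, the sum is $O_\prec(n^{v_1/2+v_2})$.

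Take a spanning tree of the shape, rooted at $u$. The edge from each of the $v_2$ vertices to its parent is used at least twice, so $v_1+2v_2\le i$. Equality holds only if the shape is a tree, every edge is used at most twice, and the centered edges are those used once. Each step of such a walk goes to a new vertex or returns to the parent. The edges used once form the path from $u$ to the endpoint, and each return contributes the mean $\kappa\sigma^2$. Hence
\[
\hat B^i\1=\sum_jc_{ij}g_j+O_\prec(n^{-1/2}),
\]
where $c_{ij}$ counts the nonnegative $\pm1$ paths of length $i$ from $0$ to $j$, with weight $\kappa$ for each down step. By \eqref{eq:cheb}, $z^i=\sum_jc_{ij}q_j(z)$. Inverting this triangular system proves \eqref{eq:qg}.

For a fixed polynomial $p$, it follows that $\ip\1{p(\hat B)\1}$ is the coefficient of $q_0$ in $p$, up to $O_\prec(n^{-1/2})$. By \eqref{eq:cheb}, this coefficient in $q_iq_j$ is $\kappa^i\1\{i=j\}$. Since $q_i(\hat B)^{\mathsf T}=\kappa^iq_i(\hat B)$, we obtain \eqref{eq:gram}.

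Let $P$ be the orthogonal projection onto $\1^\perp$. In Model $E$ we have $I+\mathcal K=(1-1/n)P$. So, apart from multiples of $\1$, the recursion \eqref{eq:rec} gives $T_1=\sigma\sqrt n\,g_1+O_\prec(n^{-1/2})$ and $T_2=\sigma^2n\,g_2+O_\prec(\sqrt n)$. Now \eqref{eq:Z} follows from Lemma \ref{lem:exp}.

For the iterates, write $A=\mu\1\1^{\mathsf T}+\tilde B$, where $\tilde B=B-\mu I$, and put $Y_i=(P\tilde B)^i\1$. By induction, $(\sigma\sqrt n)^{-i}Y_i$ is a linear combination of the vectors $q_j(\hat B)\1$. Up to $O_\prec(n^{-1/2})$, its coefficients are found by applying \eqref{eq:cheb} repeatedly and deleting the term in $q_0$ after each step. Therefore $Y_i(u)\prec n^{i/2}$, and
\begin{equation}\label{eq:Y}
(\sigma\sqrt n)^{-r-1}Y_{r+1}=\Gamma_r+O_\prec(n^{-1/2}),\qquad1\le r\le4 .
\end{equation}

W.o.p.\ $\|\tilde B\|\le C\sqrt n$ and $\|w\|\le C$, so $\lambda=\mu n+\ip\1{\tilde Bw}=\mu n+O(\sqrt n)$. Put $b_r=\ip\1{s^{(r)}}$. From $w=\1+P\tilde Bw/\lambda$ and $s^{(r+1)}=b_{r+1}\1+P\tilde Bs^{(r)}$ we get
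\begin{equation}\label{eq:series}
w=\sum_{i\ge0}\lambda^{-i}Y_i,\qquad \frac{s^{(r)}}{b_r}=\sum_{i=0}^r\frac{b_{r-i}}{b_r}\,Y_i .
\end{equation}
The vector $f_r=s^{(r)}/b_r-w$ has mean zero, and so
\[
\frac{b_{r+1}}{b_r}=\lambda+\ip\1{\tilde Bf_r},\qquad
f_{r+1}=\frac{\tilde Bf_r-\ip\1{\tilde Bf_r}\,w}{\lambda+\ip\1{\tilde Bf_r}} .
\]
As $\|f_0\|\le C/\sqrt n$, induction gives $\|f_r\|\le(C/\sqrt n)^{r+1}$ for all $r$. In particular $\|\mathcal E_r\|_\infty=O(n^{-2})$ uniformly in $r\ge6$. It also follows that, for $1\le i\le r\le5$,
\[
b_{r-i}/b_r=\lambda^{-i}\bigl(1+O(n^{-1-(r-i)/2})\bigr).
\]
Subtract the two series in \eqref{eq:series}. Use $Y_i(u)\prec n^{i/2}$ for $i\le r+2$, and $\|Y_i\|_\infty\le\sqrt n(C\sqrt n)^i$ for larger $i$. This gives $-f_r=\lambda^{-r-1}Y_{r+1}+O(n^{-1-r/2+\eta})$ in every entry. Together with \eqref{eq:Y}, this proves \eqref{eq:err} and the bound for $r=5$. \qed

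\subsection{Proof of Lemma \ref{lem:pairs}}

We write the proof for $k=o(n)$, so that $x\to\infty$ and $x=O(\sqrt{\log n})$. For $k=n$, take $\Qbb=\Pbb$ below, and omit the variables $\zeta,y$ and the powers of $x$. The one constant that changes is noted in Step 3.

Fix a set $U$ of boundedly many players, divided into groups of size at least two, and choose a root in each group. Let $\mathcal O$ be the set of roots and $\mathcal I=U\setminus\mathcal O$. For $u\in\mathcal I$ with root $o$, put $Z_u=Z_{ou}$ and $G_u=G_{ou}$. For $o\in\mathcal O$, put $\zeta_o=g_1(o)-x$. We take $\eta$ small in terms of $|U|$.

Define $\Qbb$ by tilting the law of each $X_{ua}$, $u\in U$, $a\notin U$, by the factor $\exp(xX_{ua}/(\sigma\sqrt n))$. The tilted mean is $\mu+x\sigma/\sqrt n+O(x^2/n)$, and the tilted variance tends to $\sigma^2$. The tilt changes $\Psi$ by at most a constant factor. Moreover,
\begin{equation}\label{eq:tilt}
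\frac{d\Pbb}{d\Qbb}=(1+o(1))\prod_{u\in U}e^{x^2/2-xg_1(u)},\qquad
\Ebb\Bigl(\frac{d\Qbb}{d\Pbb}\Bigr)^2\le n^{O(1)}.
\end{equation}
We study
\[
\chi(t,\xi,y)=\Ebb_\Qbb\,e\Bigl(\sum_{u\in\mathcal I}(t_uZ_u+\xi_u\cdot G_u)+\sum_{o\in\mathcal O}y_o\zeta_o\Bigr)
\]
for $|t|=O(n^2)$, $|\xi|=O(1)$ and $|y|\le\log n$. Extend $t$ and $\xi$ to the roots so that they sum to zero over each group, and put $y_u=0$ for $u\in\mathcal I$.

\medskip\noindent\emph{Step 1: reduction to a product.}
By Lemma \ref{lem:high}, $\chi$ is negligible unless every $t_u$, $u\in\mathcal I$, lies in
\[
\mathcal M=\{t:|t|\le n^\eta,\ \Psi(t)\le Cn^{-1+5\eta}\}.
\]
By \eqref{eq:level}, $|\mathcal M|=O(n^{-1/2+4\eta})$.

Let $g^U_i$ be defined like $g_i$, but with paths that avoid $U$. By $(*)$, for $u\in U$,
\[
g_i(u)=\sum_{a\notin U}\hat B_{ua}\,g^U_{i-1}(a)+O_\prec(n^{-1/2}).
\]
Combine this with \eqref{eq:Z}. For $t\in\mathcal M^{\mathcal I}$, the phase in $\chi$ is w.o.p.
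\[
F^*+\sum_{u\in U,\ a\notin U}(X_{ua}-\Ebb_\Qbb X_{ua})\,\theta_{ua}+O(n^{-1/2+3\eta}),
\]
where $F^*=\sum_{u\in U}t_u\sum_{v\in U\setminus\{u\}}X_{uv}$ and
\[
\theta_{ua}=t_u+\frac{y_u+b_{ua}}{\sigma\sqrt n},\qquad
b_{ua}=(\beta t_u+\xi_{u,2})\,g^U_1(a)+\sum_{i=3}^5\xi_{u,i}\,g^U_{i-1}(a).
\]
The centering terms involving $t$ and $\xi$ cancel because these vectors sum to zero. Those involving $y$ cancel, within the stated error, against the shift $x$ in $\zeta$.

Let $\chi_0(\theta)=\Ebb_\Qbb e(\theta(X_{ua}-\Ebb_\Qbb X_{ua}))$ and $\Pi=\prod_{u,a}\chi_0(\theta_{ua})$. Then
\begin{equation}\label{eq:prod}
\chi=\Ebb\bigl(e(F^*)\Pi\bigr)+O(n^{-1/2+3\eta}).
\end{equation}
The integral of this error over $t\in\mathcal M^{\mathcal I}$ and $|y|\le\log n$ is $O(n^{-|\mathcal I|/2-1/4})$.

\medskip\noindent\emph{Step 2: a dominating function.}
Let $R_u=(\beta t_u+\xi_{u,2})^2+\sum_{i\ge3}\xi_{u,i}^2$. Apply \eqref{eq:gram} to the players outside $U$. W.o.p., simultaneously for all the frequencies under consideration,
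\begin{equation}\label{eq:b}
|b_{ua}|\le Cn^{2\eta},\qquad \frac1n\sum_ab_{ua}=o(\sqrt{R_u}),\qquad \frac1n\sum_ab_{ua}^2=(1+o(1))R_u .
\end{equation}
Put $S_u=\sum_a\Psi(\theta_{ua})$ and $S=\sum_uS_u$. By \eqref{eq:psi} and \eqref{eq:b},
\[
S_u\ge\frac1{4n}\sum_{a,a'}\Psi(\theta_{ua}-\theta_{ua'})\ge cR_u,\qquad
n\Psi\Bigl(t_u+\frac{y_u}{\sigma\sqrt n}\Bigr)\le C(S_u+R_u)\le CS_u .
\]
Since $t$ sums to zero over each group, \eqref{eq:psi} also gives $y_o^2\le CS$ for each root $o$. Therefore
\begin{equation}\label{eq:dom}
|\Pi|\le e^{-cS}\le C\,\mathcal D(t,y),\qquad
\mathcal D(t,y)=\exp\Bigl(-c|y|^2-c\sum_{u\in\mathcal I}\bigl(t_u^2+n\Psi(t_u)\bigr)\Bigr).
\end{equation}
By \eqref{eq:level}, $\int\mathcal D\,dt\,dy=O(n^{-|\mathcal I|/2})$. The part of this integral with $|t|>T$ is $O(e^{-cT^2}n^{-|\mathcal I|/2})$.

The second derivatives of $\Pi$ in $\xi$ are also at most $C\mathcal D$, after decreasing $c$. Indeed, $|\chi_0''|\le C$. Also $|\chi_0'|\le C\sqrt\Psi$, because $|\chi_0'(\theta)|$ is $2\pi$ times the modulus of the covariance of $X_{ua}$ and $e(\theta X_{ua})$. Finally $\sum_{u,a}|\nabla_\xi\theta_{ua}|^2\le C$, by \eqref{eq:gram}. The product rule and the Cauchy--Schwarz inequality thus bound the second derivatives by $C(1+S)e^{-cS}$.

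\medskip\noindent\emph{Step 3: local estimates under $\Qbb$.}
Let $f$ be a continuous integrable function whose Fourier transform $\hat f$ has compact support, and let $\delta\ge n^{-2}$. Fourier inversion gives
\begin{equation}\label{eq:inv}
\Ebb_\Qbb\bigl(f(Z/\delta,x\zeta)\,e(\xi\cdot G)\bigr)
=\delta^{|\mathcal I|}x^{-|\mathcal O|}\int\hat f(\delta t,y/x)\,\chi(t,\xi,y)\,dt\,dy .
\end{equation}
Take $\xi=0$, and let $f$ be a translate of a fixed nonnegative function of this kind that is at least one on a unit cube. By \eqref{eq:prod} and \eqref{eq:dom}, uniformly over unit cubes $J$,
\begin{equation}\label{eq:cube}
\Qbb\bigl((Z/\delta,x\zeta)\in J\bigr)\le C(\delta/\sqrt n)^{|\mathcal I|}x^{-|\mathcal O|}.
\end{equation}

Next let $U$ be a single pair and let $K\ge1$. Replace $e(\xi\cdot G)$ in \eqref{eq:inv} by $1-\cos(2\pi\xi\cdot G)$, and use the bound on the second derivatives of $\Pi$. The average of this weight over the ball $|\xi|\le1/K$ is at least $c\1\{|G|\ge K\}$. Hence
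\begin{equation}\label{eq:tail}
\Qbb\bigl((Z/\delta,x\zeta)\in J,\ |G|\ge K\bigr)\le C\bigl(K^{-2}+n^{-1/4}\bigr)\frac{\delta}{x\sqrt n}.
\end{equation}

Finally, let $U$ consist of $q$ pairs and let $\delta\to0$. On a bounded interval we have $\Psi(t)\ge c\operatorname{dist}(t,\Lambda)^2$. So by \eqref{eq:dom} we may substitute $t_u=t^0_u+\omega_u/(\sigma\sqrt n)$, with $t^0_u\in\Lambda$, and pass to the limit in \eqref{eq:inv} for fixed $t^0,\omega,y$.

Let $a_0$ be a point in the support of $X$. Then $t^0_uX\equiv t^0_ua_0\pmod1$ almost surely. Since $\sum_ut^0_u=0$, these constants cancel in $e(F^*)$ and in $\Pi$. By \eqref{eq:b} and Lindeberg's theorem,
\[
\chi\to\prod_{u\in\mathcal I}\exp\Bigl(-2\pi^2\bigl(\omega_u^2+(y_o-\omega_u)^2\bigr)
-4\pi^2\Bigl((\beta t^0_u+\xi_{u,2})^2+\sum_{i=3}^5\xi_{u,i}^2\Bigr)\Bigr),
\]
where $o$ is the root of $u$. By Poisson summation, the sum over $t^0_u\in\Lambda$ of the factor involving $\xi_u$ is $\vartheta\int e(\xi_u\cdot G)\,d\nu$. The integral over $\omega_u$ and $y_o$ is $1/(2\pi)$. When $k=n$, this constant is replaced by $\int e^{-4\pi^2\omega^2}d\omega=\int_{\mathbb R}\varphi^2$.

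Apply this to a strictly positive $f$ and to its products with characters. By L\'evy's continuity theorem,
\begin{equation}\label{eq:vague}
\Bigl(\frac{2\pi\sigma x\sqrt n}{\vartheta\delta}\Bigr)^q\,
\Qbb\bigl((Z/\delta,x\zeta,G)\in\cdot\bigr)\to(dz\times d\zeta\times\nu)^q\quad\text{vaguely}.
\end{equation}

\medskip\noindent\emph{Step 4: removing the tilt.}
Suppose that all $Z_u$ are $O(n^\eta)$. By \eqref{eq:Z}, w.o.p.\ the values of $g_1$ within a group agree up to $O(n^{-1/2+\eta})$. A group of size $m$ with root $o$ then contributes $(1+o(1))e^{-mx^2/2-mx\zeta_o}$ to the density \eqref{eq:tilt}. We integrate this weight over $\zeta_o>0$, using \eqref{eq:cube} on unit intervals of $x\zeta_o$. Since $\int_x^\infty\varphi^m\asymp e^{-mx^2/2}/x$, we obtain, for $n^{-2}\le\delta=O(n^\eta)$,
\begin{equation}\label{eq:groups}
\Pbb\bigl(\mathcal O\subseteq\mathcal H_k,\ |Z_u|\le\delta\text{ for all }u\in\mathcal I\bigr)
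\le C\prod_{\text{groups}}\Bigl(\frac\delta{\sqrt n}\Bigr)^{m-1}\int_x^\infty\varphi^m .
\end{equation}
For a single pair, \eqref{eq:tail} shows that the extra condition $|G|\ge K$ gains a factor $C(K^{-2}+n^{-1/4})$.

To prove (b), use \eqref{eq:groups} when $|G|<1$. When $2^l\le|G|<2^{l+1}$, use the last remark with $2^{l+2}\delta$ in place of $\delta$. The expected number of pairs in this range is $O(\rho_k\delta(2^{-l}+2^ln^{-1/4}))$. The event $|G|>n^\eta$ has negligible probability. Summing over the relevant $l$ proves (b).

To prove (a), take $\delta=1/\rho_k$, and let $\mathcal B$ be a bounded continuity set of $dz\times\nu$. Since $\int_x^\infty\varphi^2\sim e^{-x^2}/(4\pi x)$, the limit \eqref{eq:vague} shows that $q$ given disjoint pairs all produce points in $\mathcal B$ with probability
\[
(2/n^2)^q\bigl((dz\times\nu)(\mathcal B)^q+o(1)\bigr).
\]

If $q$ distinct pairs overlap, regard their connected components as groups, each rooted at a member of $\mathcal H_k$. By \eqref{eq:groups}, a component with $m$ players contributes to the expected number of such configurations a factor
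\[
O\Bigl(n^m(\delta/\sqrt n)^{m-1}\int_x^\infty\varphi^m\Bigr)=O(k^{2-m}).
\]
Some component has $m\ge3$, so overlapping pairs contribute $o(1)$. Thus the $q$th factorial moment of the number of points in $\mathcal B$ tends to $(dz\times\nu)(\mathcal B)^q$, for every $q$ and every such $\mathcal B$. This proves (a). \qed

\end{document}
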